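# Matching the Best Pruned Forest: Training Time, Feature Budget and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a random forest (RF) and a budget on expected feature cost, we ask for a predictor as accurate as the best pruned and reweighted forest within that budget, measured by the loss of the ensemble itself. We give a polynomial-time approximation scheme that does not exceed the budget. It lets a few trees decide together where to stop. More generally, for a calibrated RF with $n$ nodes, spending $\alpha$ times the budget and losing $\varepsilon$ in squared loss takes time $\mathrm{poly}(1/\varepsilon)\,n^{O(\lceil 1/(\alpha\sqrt\varepsilon)\rceil)}$. Without calibration, $\sqrt\varepsilon$ is replaced by $\varepsilon$. We then prove a matching lower bound along the whole tradeoff, for predictors of any form. Shrinking either exponent by a power of $\varepsilon$ would solve 3SAT with $\nu$ clauses in randomized time $2^{\nu^{1-\Omega(1)}}$.

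## 1 Introduction

In ranking, diagnosis and visual recognition, obtaining the features of an example often costs more than running the classifier on them. A trained RF is accurate, but its trees together request many features. Nan, Wang and Saligrama [1] proposed to prune the trees jointly, charging each example once for each distinct feature it uses. They showed that a linear program exactly minimizes this cost plus the *average error of the individual trees*.

That objective is a surrogate for the one they set out to minimize, which uses the error of the forest. The surrogate gives no credit to trees whose mistakes cancel. Indeed, if whole trees may be deleted, it is always minimized by a single tree. This leaves the original question: can an efficient algorithm reach the accuracy of the best pruned forest, at that forest's cost?

We answer it, and determine how much training time is saved by overspending. Suppose the node values are within $\tau$ of the true class probabilities, and put
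$$
m^*=\frac1{\sqrt\varepsilon}+\frac\tau\varepsilon .
$$
To come within $\varepsilon$ of the optimal loss at $\alpha$ times the budget, the right exponent of $n$ is essentially $m^*/\alpha$.

| Node values | Exponent within budget | Exponent at $\alpha$ times the budget | Fully polynomial time at |
|---|---|---|---|
| Calibrated ($\tau\le\sqrt\varepsilon$) | $1/\sqrt\varepsilon$ | $1/(\alpha\sqrt\varepsilon)$ | $\alpha=1/\sqrt\varepsilon$ |
| Arbitrary | $1/\varepsilon$ | $1/(\alpha\varepsilon)$ | $\alpha=1/\varepsilon$ |

*Table 1. Theorem 4.1 attains these exponents up to a constant factor. Theorem 5.1 gives the conditional lower bounds.*

Four observations lead to the result.

**(i)** An average of calibrated trees is underconfident. Stretching a sample of $m$ trees slightly offsets the sampling noise, and leaves excess loss $O(1/m^2)$ in place of the usual $O(1/m)$.

**(ii)** The path constraints of [1] extend to a *block* of $b$ trees that see each other's paths. The resulting polytope has size $n^{O(b)}$ and prices feature re-use exactly.

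**(iii)** The loss of an average of independent blocks is convex on this polytope. A budget for $\alpha$ blocks therefore divides the block size by about $\alpha$.

**(iv)** The features that a cheap and accurate predictor reads can certify that a formula is satisfiable. This gives lower bounds for top-down and bottom-up methods alike.

**Related Work:** Cost-aware ensembles can be grown greedily [2, 3] or placed behind a learned gate [4]. ForestPrune [5] trims trees for the ensemble loss by local search, and [6] proves statistical guarantees for an integer-programming extraction. Neither charges for shared features. Exact ensemble pruning is NP-hard [7], even for two trees [8]. We know of no published approximation scheme for the ensemble loss under shared feature costs.

The $1/m$ sampling bound is Maurey's [9]; see [10] for the convergence of RFs in the number of trees. That averages of calibrated forecasts benefit from "extremizing" is known in forecasting [11, 12, 13]. Lemma 3.1 turns this into a faster rate. Our block polytope is an instance of the sequence form [14].

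The lower bound starts from local assignments to random sets of constraints, as in [15, 16]. Lists of assignments are studied in [17]. Tight exponents for related sparse problems were obtained for constant approximation factors [16, 18]. Here the factor may be polynomial in the sparsity, and the coefficients are arbitrary reals. Passing through the $\ell_1$ norm follows [19], and using short PCPs to bound the exponent of an approximation scheme follows Marx [20].

## 2 Learning under a Feature Budget

Examples $(x,y)$ come from an unknown distribution. Feature $x_k$ has a known cost $c_k\ge0$. The label takes one of $M$ values, and we identify it with a standard basis vector.

A *predictor* $f$ is any randomized procedure that reads features adaptively and outputs a distribution over labels. Its cost $C(f)$ is the expected total cost of the distinct features it reads. Its risk is $R(f)=\mathbb E\|y-f(x)\|^2$. Classification error is treated in Theorem 4.2.

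The input RF has $T$ trees and node set $V$, with $|V|=n\ge2$. Each internal node tests one feature. We write $x\in h$ if $x$ passes through node $h$. Each node stores a distribution $p_h$ over labels. The RF is *$\tau$-calibrated* if
$$
\|p_h-\mathbb E[y\mid x\in h]\|\le\tau
$$
at every node of positive probability. Every RF is $\sqrt2$-calibrated. An RF whose node values are the class frequencies of a sample is $0$-calibrated on that sample.

A *pruned forest* is $F=\sum_t\lambda_tf_t$, where $f_t$ is a pruning of tree $t$ and $\lambda$ is a probability vector. It reads the features requested by the trees with $\lambda_t>0$. Uniform weights give the class in [1], and zero weights delete trees. For $B>0$, our benchmark is
$$
\mathrm{OPT}(B)=\inf\{R(F): F\text{ is a pruned forest with } C(F)\le B\}. \tag{1}
$$

An *$(\alpha,\varepsilon)$-learner* receives the RF, the costs, $B$, $\tau$ and i.i.d. fully annotated examples. With probability at least $0.9$, it returns a predictor with
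$$
C(f)\le\alpha B,\qquad R(f)\le \mathrm{OPT}(B)+\varepsilon .
$$
Its time bound covers both training and one evaluation of $f$. We suppress fixed polynomial factors in the input length.

**Our approach:** We optimize over a class of predictors that contains small random samples of every pruned forest. In this class, a stopping decision may depend on paths already followed in other trees. This extra freedom makes the problem convex.

## 3 Joint Pruning with Costs

**Number of trees:** We first bound how many trees a predictor has to consult.

**Lemma 3.1.** *Let $F=\sum_t\lambda_tf_t$ be a pruned forest of a $\tau$-calibrated RF. Let $m\ge2$, $\eta=\frac1{2(m-1)}$ and $\kappa=1+\eta$. If $t_1,\dots,t_m$ are drawn independently from $\lambda$, then*
$$
\mathbb E\Big\|y-\frac\kappa m\sum_{j=1}^m f_{t_j}(x)\Big\|^2\le R(F)+\eta^2+2\eta\tau .
$$

*Proof.* Use the $L^2$ inner product of the data distribution, and put $A=\sum_t\lambda_t\|f_t\|^2$. Then $\|F\|^2\le A\le1$. Expanding both squares, the left side minus $R(F)$ equals
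$$
-2\eta\langle y,F\rangle+\Big(\kappa^2\big(1-\tfrac1m\big)-1\Big)\|F\|^2+\frac{\kappa^2}{m}A .
$$
The middle coefficient is nonnegative, because $\kappa^2\ge1+2\eta=m/(m-1)$. Replacing $\|F\|^2$ by $A$ therefore gives the upper bound
$$
\eta^2A+2\eta\big(A-\langle y,F\rangle\big)=\eta^2A+2\eta\sum_t\lambda_t\langle f_t-y,f_t\rangle .
$$
Conditioning on the leaf of $f_t$ shows that $\langle f_t-y,f_t\rangle\le\tau$. ∎

For the rest of Sections 3 and 4, set
$$
m_0=\lceil2m^*\rceil+1,\qquad a=\min(\lfloor\alpha\rfloor,m_0),\qquad b=\lceil m_0/a\rceil,\qquad m=ab .
$$
Then $b=O(\lceil m^*/\alpha\rceil)$ and $\eta\le1/(4m^*)$. Hence
$$
\eta^2+2\eta\tau\le2\eta(\sqrt\varepsilon+\tau)=2\eta\varepsilon m^*\le\varepsilon/2. \tag{2}
$$

**Block parametrization:** A block performs $b$ walks in succession. Each walk selects a tree, follows $x$ down from the root, and stops at some node. After $j$ walks, the *state* is the tuple $\sigma=(h_1,\dots,h_j)$ of stopping nodes. We write $x\in\sigma$ if $x\in h_i$ for every $i$.

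Introduce variables $z_\sigma\ge0$ for $|\sigma|\le b$ and $s_{\sigma,t}\ge0$ for $|\sigma|<b$. Require $z_\emptyset=1$ and, whenever $|\sigma|<b$,
$$
\sum_{t=1}^Ts_{\sigma,t}=z_\sigma,\qquad
\sum_{u\in\mathrm{path}(h)}z_{\sigma u}=s_{\sigma,t}\quad\text{for every tree }t\text{ and leaf }h\text{ of }t. \tag{3}
$$
Here $\mathrm{path}(h)$ includes both the root and $h$. These constraints force $z_\sigma\le1$. For $b=T=1$ they are the pruning constraints of [1].

**Lemma 3.2.** *Every solution of (3) defines a randomized block that, on input $x$, ends in state $\sigma\in V^b$ with probability $z_\sigma\mathbf 1[x\in\sigma]$.*

*Proof.* In state $\sigma$, select tree $t$ with probability $s_{\sigma,t}/z_\sigma$. On arriving at node $u$, stop with probability
$$
\frac{z_{\sigma u}}{s_{\sigma,t}-\sum_{v\in\mathrm{path}(u)\setminus\{u\}}z_{\sigma v}} .
$$
Otherwise read the feature at $u$ and descend. By (3), these ratios lie in $[0,1]$ and equal $1$ at leaves. A zero denominator is reached with probability zero. The probabilities telescope, so the walk stops at a node $u$ with $x\in u$ with probability $z_{\sigma u}/z_\sigma$. Induction on the number of walks finishes the proof. ∎

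Fractional solutions can thus be executed without rounding.

**Block error:** A block ending in $\sigma=(h_1,\dots,h_b)$ reports $g_\sigma=\frac\kappa b\sum_ip_{h_i}$. For $\sigma,\sigma'\in V^b$, define
$$
Q_{\sigma\sigma'}=\mathbb E\big[\mathbf 1[x\in\sigma]\,\mathbf 1[x\in\sigma']\,\langle y-g_\sigma,y-g_{\sigma'}\rangle\big].
$$
The average of $a$ independent blocks has expected squared loss
$$
\mathcal R(z)=\Big(1-\frac1a\Big)\sum_{\sigma,\sigma'}z_\sigma z_{\sigma'}Q_{\sigma\sigma'}+\frac1a\sum_\sigma z_\sigma Q_{\sigma\sigma}.
$$
Projecting the average onto the probability simplex can only reduce the loss.

**Block cost:** A block ending in $\sigma$ pays $c(\sigma)$, the total cost of the distinct features tested at strict ancestors of its nodes.

**Putting it together:** We obtain the program
$$
\min\ \mathcal R(z)\quad\text{subject to (3) and}\quad\sum_{\sigma\in V^b}z_\sigma\Pr[x\in\sigma]\,c(\sigma)\le B. \tag{QP}
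$$

**Theorem 3.3.** *(QP) is a convex quadratic program of size $n^{O(b)}$. Its value is at most $\mathrm{OPT}(B)+\varepsilon/2$. Every feasible $z$ gives a predictor of cost at most $aB$ and risk at most $\mathcal R(z)$.*

*Proof.* Convexity holds because $Q$ is a Gram matrix. The last claim follows from Lemma 3.2.

For the value, take a pruned forest $F$ with $C(F)\le B$. Put $\zeta_h=\lambda_t$ if $h$ is a leaf of $f_t$, and $\zeta_h=0$ otherwise. Set $z^F_\sigma=\prod_i\zeta_{h_i}$ and $s_{\sigma,t}=\lambda_tz^F_\sigma$. Every root-to-leaf path of tree $t$ contains exactly one leaf of $f_t$, so (3) holds.

This block evaluates $b$ independent draws from $\lambda$. It reads only features that $F$ reads, so it meets the budget. The $a$ blocks together evaluate $m$ independent draws, and Lemma 3.1 with (2) gives $\mathcal R(z^F)\le R(F)+\varepsilon/2$. ∎

## 4 A Sample-Based Algorithm

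The coefficients of (QP) must be estimated. A very expensive feature on a rare path could be missed by the sample, so we cap the spending of each block. Put
$$
\delta=\frac{\varepsilon}{20a},\qquad \mathcal C(z)=\sum_{\sigma\in V^b}z_\sigma\Pr[x\in\sigma]\min\Big(\frac{c(\sigma)}B,\frac1\delta\Big).
$$
Let $\hat{\mathcal R}$ and $\hat{\mathcal C}$ be the empirical versions of $\mathcal R$ and $\mathcal C$.

> **Algorithm 1: BlockPrune**
>
> *Training.*
> 1. Minimize $\hat{\mathcal R}(z)$ subject to (3) and $\hat{\mathcal C}(z)\le1+\delta$.
>
> *Prediction.* To *give up* is to output the uniform distribution.
>
> 2. With probability $2\delta$, give up without reading anything.
> 3. Run $a$ independent blocks. Give up if one of them is about to exceed cost $B/\delta$.
> 4. Output the projection of their average report onto the simplex.

**Theorem 4.1.** *For every $\alpha\ge1$ and $\varepsilon\in(0,1)$, BlockPrune is an $(\alpha,\varepsilon)$-learner for $\tau$-calibrated RFs. Its time and sample size are*
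$$
\mathrm{poly}(1/\varepsilon)\cdot n^{O(\lceil m^*/\alpha\rceil)} .
$$

*Proof.* We have $\|y-g_\sigma\|\le2$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(1/\delta)\,n^{O(b)}$ examples suffice, with probability $0.9$, to estimate every $Q_{\sigma\sigma'}$ within $\delta/n^{2b}$ and every $\Pr[x\in\sigma]$ within $\delta^2/n^b$. Since $0\le z_\sigma\le1$, we then have $|\hat{\mathcal R}-\mathcal R|\le\delta$ and $|\hat{\mathcal C}-\mathcal C|\le\delta$ on all solutions of (3).

The empirical $Q$ is also a Gram matrix. Step 1 is therefore a convex quadratic program with rational data, which is solvable in polynomial time [21]. Every $z^F$ from Theorem 3.3 is feasible for it. Its solution $z$ thus satisfies
$$
\mathcal R(z)\le\mathrm{OPT}(B)+\varepsilon/2+2\delta,\qquad \mathcal C(z)\le1+2\delta .
$$

A capped block spends at most $B\,\mathcal C(z)$ in expectation. The total cost is at most $(1-2\delta)(1+2\delta)aB\le\alpha B$.

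By Markov's inequality, each block hits its cap with probability at most $2\delta$. The predictor therefore gives up with probability at most $4a\delta$, and its loss is then at most $2$. Its risk is at most $\mathcal R(z)+8a\delta\le\mathrm{OPT}(B)+\varepsilon$. ∎

The same method handles classification error. Define the margin error
$$
\mathrm{err}_\theta(F)=\Pr\big[F_y(x)-\max_{y'\ne y}F_{y'}(x)<\theta\big].
$$

**Theorem 4.2.** *For any RF and $\theta,\varepsilon\in(0,1)$, one can learn in time $\mathrm{poly}(1/\varepsilon)\,n^{O(\theta^{-2}\log(M/\varepsilon))}$ a classifier with the following guarantee, with probability $0.9$. Its cost is at most $B$, and its error is at most $\mathrm{err}_\theta(F)+\varepsilon$ for every pruned forest $F$ with $C(F)\le B$.*

*Proof.* Take $a=1$ and $b=\lceil2\theta^{-2}\ln(2M/\varepsilon)\rceil$. Predict the largest coordinate of $g_\sigma$, and replace $\mathcal R$ by the linear function
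$$
\sum_\sigma z_\sigma\Pr[x\in\sigma,\ \arg\max g_\sigma\ne y].
$$
On an example where $F$ has margin at least $\theta$, Hoeffding's inequality shows that the block $z^F$ errs with probability at most $Me^{-b\theta^2/2}\le\varepsilon/2$. The estimation and capping arguments are unchanged. ∎

## 5 Lower Bounds

The following results place no restriction on the predictor returned. They hold for two classes, unit costs, and trees that each split on a single feature.

**Theorem 5.1.** *Let $\alpha\ge1$, $\Gamma\ge1$ and $\tau\in[\varepsilon,1]$ be polynomial-time computable functions of $1/\varepsilon$, with $\alpha\Gamma\le m^*$. Let $c\ge1$ be a constant. Suppose an algorithm is, for all small $\varepsilon$, an $(\alpha,\varepsilon)$-learner for $\tau$-calibrated RFs, and runs in time*
$$
2^{\varepsilon^{-c}}\,n^{m^*/(\alpha\Gamma)} .
$$
*Then 3SAT with $\nu$ clauses has a randomized algorithm running in time $2^{\nu\,\mathrm{polylog}(\nu)/\Gamma}$, where $\Gamma$ is evaluated at some $\varepsilon=\nu^{-1/(c+5)+o(1)}$.*

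The condition $\tau\ge\varepsilon$ only leaves room to round node values to rationals.

If $\Gamma$ is any fixed positive power of $1/\varepsilon$, the conclusion is a $2^{\nu^{1-\Omega(1)}}$ algorithm. So if 3SAT needs randomized time $2^{\nu^{1-o(1)}}$, no power of $\varepsilon$ can be saved in the exponent of Theorem 4.1.

A recent preprint announces that the Exponential Time Hypothesis is false [22], and we do not assume that hypothesis. A $2^{\nu^{1-\Omega(1)}}$ algorithm is a stronger conclusion than its failure, and we know of no such algorithm. A weaker lower bound needs only the hardness of NP.

**Theorem 5.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $\alpha$ for which $\varepsilon$-calibrated RFs have an $(\alpha,\varepsilon)$-learner running in time $\mathrm{poly}(n,1/\varepsilon)$.*

Both proofs make each feature a noisy copy of one signal, so that the learner must find a few features whose noises cancel. Call a real vector *$r$-sparse* if it has at most $r$ nonzero entries.

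**Lemma 5.3.** *There is a constant $C_1$ such that the following holds for small $\varepsilon$ and $\tau\in[\varepsilon,1]$. Suppose unit vectors $\xi_1,\dots,\xi_K$ and an integer $k$ satisfy one of these conditions:*

- *YES: some $k$ of the vectors sum to zero.*
- *NO: every $4\alpha k$-sparse $w$ has $\big\|\sum_uw_u\xi_u\big\|^2\ge\dfrac{C_1\log(1/\varepsilon)}{m^*}\big(\sum_uw_u\big)^2$.*

*Then the two cases can be distinguished with probability $0.8$ by one call to an $(\alpha,\varepsilon)$-learner and $\mathrm{poly}(1/\varepsilon)$ evaluations of its predictor. The RF is $\tau$-calibrated and has $K\cdot\mathrm{poly}(1/\varepsilon)$ nodes. Examples can be generated in polynomial time.*

A *2-CSP* is a list of constraints, each on two distinct variables over a fixed finite alphabet. It is *$\delta_0$-far* if every assignment violates at least a $\delta_0$ fraction of the constraints.

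**Theorem 5.4.** *Fix $\delta_0\in(0,1)$ and put $\gamma=\delta_0/35$. Given a 2-CSP with $N$ constraints and integers $1/\gamma\le k\le m\le N^{1/5}$, a randomized algorithm running in time $2^{O(N\log^2N/k)}$ produces unit vectors $\xi_u$ such that, with probability $0.99$:*

- *if the instance is satisfiable, some $k$ of the vectors sum to zero;*
- *if it is $\delta_0$-far, every $m$-sparse $w$ has $\big\|\sum_uw_u\xi_u\big\|^2\ge\dfrac{\gamma^2}{m}\big(\sum_uw_u\big)^2$.*

In the second case, no $m$ vectors cancel much better than orthogonal vectors would. Lemma 5.3 and Theorem 5.4 are proved in the Appendix.

*Proof of Theorem 5.1.* Dinur's quasi-linear PCP theorem [23] gives a polynomial-time reduction from 3SAT with $\nu$ clauses to 2-CSPs with $N=\nu\,\mathrm{polylog}\,\nu$ constraints. Satisfiable formulas give satisfiable instances. Unsatisfiable formulas give $\delta_0$-far instances, for an absolute constant $\delta_0$. Set
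$$
\frac1\varepsilon=\lfloor N^{1/(c+5)}\rfloor,\qquad m=\Big\lfloor\frac{\gamma^2m^*}{C_1\log(1/\varepsilon)}\Big\rfloor,\qquad k=\Big\lfloor\frac m{4\alpha}\Big\rfloor .
$$
Since $m^*\le2/\varepsilon$, we have $m\le N^{1/5}$ for large $N$. If $k<1/\gamma$, then $\Gamma\le m^*/\alpha=O(\log N)$, and exhaustive search meets the claimed bound.

Otherwise, Theorem 5.4 produces vectors satisfying the promise of Lemma 5.3. The resulting RF has
$$
\log n=O(N\log^2N/k)=O(\alpha N\log^3N/m^*).
$$
The same bound holds for the logarithm of the time needed to build the RF or draw an example. Finally, $m^*/(\alpha\Gamma)\ge1$ and $\varepsilon^{-c}=O(N/\Gamma)$. The total time is therefore $2^{O(N\log^3N/\Gamma)}$. ∎

*Proof of Theorem 5.2.* For every constant $c'$, it is NP-hard to distinguish set systems with an exact cover by $k$ sets from those with no cover by $c'k$ sets. This is due to Bellare, Goldwasser, Lund and Russell; see [24], and see [25] for a related use in regression. Take $c'=8\alpha$.

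Let $U$ be the universe. For each set $S$, put $\chi_S=(\mathbf 1_S-\frac1k\mathbf 1)/\sqrt{|U|}$. Form the two unit vectors $(\chi_S,\pm\sqrt{1-\|\chi_S\|^2}\,e_S)$, where $e_S$ is a new coordinate.

An exact cover gives $2k$ vectors summing to zero. In the other case, any $8\alpha k$ vectors leave an element uncovered. That element's coordinate gives
$$
\Big\|\sum_u w_u\xi_u\Big\|^2\ge\frac{(\sum_u w_u)^2}{k^2|U|}.
$$
Since $m^*\ge1/\sqrt\varepsilon$, Lemma 5.3 applies with $2k$ in place of $k$ and an inverse-polynomial $\varepsilon$. ∎

### 5.1 Discussion & Concluding Remarks

**(i) Form of the output.** BlockPrune follows only the given trees and averages only their stored values. It is not itself a pruned forest, because the stopping decisions within a block are coupled.

**(ii) Scope of the lower bounds.** They are conditional, and they concern squared loss. Their benchmark deletes whole trees. Theorem 4.1 also competes with the narrower class in which all $T$ trees keep equal weight, but the optimal exponent for that class is not determined here. We also do not prove that the exponent in Theorem 4.2 is optimal.

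**(iii) Practical use.** The results are theoretical, and (QP) is large unless $b$ is small. The stretching in Lemma 3.1 needs no optimization and can be applied to any calibrated RF.

## 6 Appendix

### 6.1 Proof of Lemma 5.3

Use labels $y\in\{\pm1\}$, and represent a distribution over labels by its mean $q\in[-1,1]$. The loss becomes $(y-q)^2/2$. Calibration requires node means to be accurate within $\sqrt2\,\tau$. Norms of random variables are $L^2$ norms, and $\mathrm{clip}$ is the projection onto $[-1,1]$.

**The distribution.** Put $\delta=\sqrt\varepsilon/100$ and $\beta^2=\tau+\sqrt\varepsilon=\varepsilon m^*$. Choose $L=C_0\sqrt{\log(1/\varepsilon)}\ge2$, with $C_0$ an absolute constant, so that
$$
\|W-\mathrm{clip}(W)\|\le\delta
$$
for every centered Gaussian $W$ of variance at most $2/L^2$.

Let $Z$ be a standard Gaussian and $G$ an independent standard Gaussian vector. Define
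$$
X_u=Z+\beta\langle\xi_u,G\rangle,\qquad Y=Z/L,\qquad \mathbb E[y\mid Z,G]=\mathrm{clip}(Y).
$$
Feature $x_u$ is $X_u$ rounded to a grid of $\mathrm{poly}(1/\varepsilon)$ points, chosen so that $\|X_u-\mathbb E[X_u\mid x_u]\|\le\delta$. All costs are $1$, and $B=k$. This distribution can be sampled in polynomial time, with negligible total variation error.

A predictor with output $q$ has risk $R_0+\frac12\|q-\mathrm{clip}(Y)\|^2$, where $R_0$ does not depend on the predictor.

**The forest.** Tree $u$ splits on the value of $x_u$. Its root stores $0=\mathbb Ey$. Its leaves store
$$
q_u=\mathrm{clip}\big((1+\tau)\,\mathbb E[y\mid x_u]\big),
$$
rounded within $\varepsilon/100$ to a rational in $[-1,1]$. Since $\tau+\varepsilon/100\le\sqrt2\,\tau$, the RF is $\tau$-calibrated.

**The YES case.** We have $\mathbb E[Z\mid X_u]=X_u/(1+\beta^2)$. Hence $\mathbb E[y\mid x_u]$ is within $2\delta$ of $X_u/(L(1+\beta^2))$ in norm. The Gaussian
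$$
W_u=\frac{1+\tau}{1+\beta^2}\cdot\frac{X_u}{L}
$$
has variance at most $2/L^2$. Since $\mathrm{clip}$ is 1-Lipschitz, $\|q_u-W_u\|\le6\delta$.

Average the $k$ trees whose vectors sum to zero. This pruned forest has cost $k$. The corresponding average of the $W_u$ is $Y-\sqrt\varepsilon\,Y/(1+\beta^2)$. The forest is therefore within $\sqrt\varepsilon/L+7\delta\le\sqrt\varepsilon$ of $\mathrm{clip}(Y)$.

By the learner's guarantee and Markov's inequality, with probability $0.9$ its predictor satisfies
$$
\|q-\mathrm{clip}(Y)\|^2\le3\varepsilon,\qquad \Pr[\text{it reads at most }4\alpha k\text{ features}]\ge3/4. \tag{4}
$$

**The NO case.** Put $v=C_1\varepsilon\log(1/\varepsilon)$, which is at most $1$ for small $\varepsilon$. For any set $S$ of at most $4\alpha k$ features, joint Gaussianity gives
$$
\mathrm{Var}(Z\mid X_S)=\min_{w\in\mathbb R^S}\Big[\big(1-\sum_uw_u\big)^2+\beta^2\big\|\sum_uw_u\xi_u\big\|^2\Big]\ge\min_{r\in\mathbb R}\big[(1-r)^2+vr^2\big]\ge\frac v2 .
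$$

Fix any predictor and its coins. The event that it reads exactly $S$ is determined by $X_S$, and so is its output on that event. Summing over $S$ and averaging over the coins gives
$$
\|q-Y\|^2\ge\frac{v}{2L^2}\,\Pr[\text{it reads at most }4\alpha k\text{ features}].
$$
Take $C_1=64C_0^2$. Then either this probability is below $1/2$, or $\|q-Y\|^2\ge16\varepsilon$. In the latter case $\|q-\mathrm{clip}(Y)\|^2\ge15\varepsilon$.

The reduction knows $Y$ on the examples it generates. It can estimate both quantities in (4) from $\mathrm{poly}(1/\varepsilon)$ fresh examples, and so distinguish the cases. ∎

### 6.2 A Merging Lemma

The following doubling argument makes the dependence on the sparsity $m$ only logarithmic.

Let $\Lambda$ have at most $m$ elements. For each $A\subseteq[k]$, let $\Pi_A$ be a partition of $\Lambda$, and suppose the partitions become coarser as $A$ grows. Draw $i_1,\dots,i_d\in[k]$ and $r\in[d]$ independently and uniformly. Let $\rho(u,A,j)$ be the probability that adding $j$ to $A\cup\{i_1,\dots,i_{r-1}\}$ at least doubles the size of the cell containing $u$.

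**Lemma 6.1.**

*(a) For all $u$ and $A$, we have $\frac1k\sum_j\rho(u,A,j)\le(\log_2m)/d$.*

*(b) If $u$ and $u'$ share a cell of $\Pi_{A\cup\{j\}}$, then*
$$
\Pr\big[\Pi_{A\cup\{i_1,\dots,i_d\}}\text{ separates }u,u'\big]\le\rho(u,A,j)+\rho(u',A,j).
$$

*Proof.* For (a), take $j=i_r$. As $i_1,\dots,i_d$ are added in order, the cell of $u$ can double at most $\log_2m$ times.

For (b), if $u$ and $u'$ are separated at the end, they are also separated after $r-1$ additions. Adding $j$ at that point merges their cells, so the smaller cell at least doubles. ∎

### 6.3 Proof of Theorem 5.4

**Construction.** Put
$$
d=\lceil(\log_2m)/\gamma\rceil,\qquad \ell=\lceil\log_2(4N)\rceil,\qquad J=d\ell=O(\log^2N).
$$
Give each constraint $e$ an independent uniform *type* $I_e\in[k]^J$. We treat a type as a set when convenient.

*Group* $i\in[k]$ consists of the constraints whose type contains $i$, together with their variables. A *view* of group $i$ is an assignment to these variables that satisfies these constraints. By a Chernoff bound, every group has at most $2NJ/k$ constraints, except with probability $ke^{-NJ/(3k)}$. We abort if this fails. Otherwise all views can be listed within the stated time.

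There is one coordinate for each pair of groups $\{i,j\}$ and each assignment to their common variables. For a view $u$ of group $i$, define $\chi_u$ as follows. For each $j\ne i$, it has one nonzero entry among the coordinates of $\{i,j\}$, at the restriction of $u$. This entry is $+1$ if $i<j$ and $-1$ if $i>j$. Put $\xi_u=\chi_u/\sqrt{k-1}$.

A satisfying assignment gives one view per group, and their vectors cancel in every coordinate. This proves the first claim.

**Two properties of the types.** Measures on sets of types, or of pairs of types, are uniform.

**(A)** Take any graphs $G_1,\dots,G_k$ on a common set of $m$ vertices, and any two vertices. Consider the types $I$ for which the two vertices are disconnected in $\bigcup_{j\in I}G_j$. If this set has measure at most $1/(4N)$, then it contains the types of fewer than $m^3$ constraints.

For one choice of graphs and vertices, (A) fails with probability at most $\binom N{m^3}(4N)^{-m^3}\le4^{-m^3}$. There are at most $2^{m^3}$ choices, so (A) fails with probability at most $2^{-m^3}$.

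For the second property, define a *pattern* to consist of a graph on $m$ vertices, an assignment of its vertices to groups, and a selected vertex $u_i$ in some of the groups $i$. A pair of types $(I,I')$ is *bad* for the pattern if either of the following holds:

- $u_{I(1)}$ or $u_{I'(1)}$ is undefined;
- these two vertices are disconnected in the subgraph induced by the groups in $I\cup I'$.

Draw a uniform constraint $e$, a uniform variable of $e$, and a uniform constraint $e'$ containing that variable. Note that $e'$ is also uniformly distributed.

**(B)** For every pattern, $\Pr_{e,e'}[(I_e,I_{e'})\text{ is bad}]$ exceeds the measure of the bad pairs by at most $\gamma$.

To see this, fix a pattern. Averaged over the types, this probability is at most the measure of the bad pairs. For $e\ne e'$ the two types are independent. For $e=e'$, the pair $(I,I)$ is bad only if $u_{I(1)}$ is undefined, and then every $(I,I')$ is bad.

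Changing one type changes the probability by at most $2/N$. McDiarmid's inequality bounds the chance of failure by $e^{-\gamma^2N/2}\le e^{-m^3/2}$. Since $m\ge35$, there are at most $2^{m^2/2}k^m(m+1)^k\le2^{m^2}$ patterns.

Thus the size bound, (A) and (B) all hold with probability at least $0.99$. Both properties extend to graphs on fewer than $m$ vertices by adding isolated vertices.

Fix such types, and suppose the instance is $\delta_0$-far. Let $w$ be $m$-sparse with $\sum_uw_u\ne0$, and put $\Delta=\sum_uw_u\chi_u$. We will prove
$$
\|\Delta\|_1\ge\gamma k\Big|\sum_uw_u\Big|. \tag{5}
$$
Since $\Delta$ has at most $m(k-1)$ nonzero coordinates, the second claim then follows from Cauchy–Schwarz.

**Step 1: Merge nearly equal views.** Suppose two distinct views of one group, both in the support of $w$, differ on at most $m^3$ of that group's remaining constraints. Delete those constraints from the instance. Restrict every view to the variables of its group's remaining constraints. Merge views that become equal, adding their weights.

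Repeat while possible. Each round reduces the number of views, so at most $m^4\le\gamma N$ constraints are deleted in all.

Recompute $\Delta$ for the reduced groups. Each new coordinate is a sum of old coordinates, and each old coordinate is used once. Hence $\|\Delta\|_1$ has not increased, and $\sum_uw_u$ is unchanged.

Let $\Lambda$ be the new support. Rescale so that the numbers $\mu_u=|w_u|$ sum to $1$. It suffices to show $\|\Delta\|_1\ge\gamma k$, so assume the contrary.

**Step 2: Pair up the cancelling weight.** Consider a coordinate belonging to $\{i,j\}$. Let $P^+$ and $P^-$ be the total magnitudes of its positive and negative contributions. For views $u,u'$ that contribute to it with opposite signs, put
$$
\omega_{ij}(u,u')=\frac{\mu_u\mu_{u'}}{\max(P^+,P^-)} .
$$
Set $\omega_{ij}=0$ on all pairs not covered in this way. Then $\omega_{ij}$ is symmetric, and
$$
\sum_{u'}\omega_{ij}(u,u')\le\mu_u. \tag{6}
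$$
Over the ordered pairs at this coordinate, $\omega_{ij}$ sums to $2\min(P^+,P^-)$. The coordinate itself has magnitude $P^++P^--2\min(P^+,P^-)$. Summing over all coordinates gives
$$
\|\Delta\|_1=k-1-W_{\rm same}-W_{\rm cross}. \tag{7}
$$
Here $W_{\rm same}$ is the total $\omega$-weight of ordered pairs from the same group, and $W_{\rm cross}$ is that of ordered pairs from different groups.

**Step 3: Little weight cancels within a group.** Fix a group $i$. For $j\neq i$, let $G_j$ join two of its views in $\Lambda$ if they agree on the variables shared with group $j$. Let $G_i$ have no edges. Let $\Pi_A$ consist of the components of $\bigcup_{j\in A}G_j$.

Take distinct views $u,u'\in\Lambda$ of this group. For a remaining constraint $e$ of the group, views in one cell of $\Pi_{I_e}$ agree on $e$. By Step 1, $u$ and $u'$ differ on more than $m^3$ such constraints. By (A), a random type therefore separates them with probability greater than $1/(4N)\ge2^{-\ell}$.

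A type consists of $\ell$ independent $d$-tuples, and it separates the two views only if each tuple does. So a random $d$-tuple separates them with probability greater than $1/2$.

If $\omega_{ij}(u,u')>0$, then $u$ and $u'$ are adjacent in $G_j$. Lemma 6.1(b) gives
$$
\rho(u,\emptyset,j)+\rho(u',\emptyset,j)>\tfrac12 .
$$
Multiply by $2\omega_{ij}(u,u')$ and sum over $i$, $j$, $u$ and $u'$. By symmetry, (6) and Lemma 6.1(a),
$$
W_{\rm same}\le4\sum_u\mu_u\sum_j\rho(u,\emptyset,j)\le4\gamma k .
$$
Since $\gamma k\ge1$, equation (7) and our assumption now give
$$
W_{\rm cross}>(1-6\gamma)k. \tag{8}
$$

**Step 4: Cancellation between groups gives a good pattern.** Let $H$ be the graph on $\Lambda$ that joins views of different groups when they agree on their common variables. Redefine $\Pi_A$ to consist of the components of the subgraph of $H$ induced by the groups in $A$, with all other views as singletons. Define $\rho$ from these partitions.

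Draw a center $v$ with probability $\mu_v$, and let $j$ be its group. For each group $i\ne j$, select a view $u$ of that group as $u_i$ with probability $\omega_{ij}(u,v)/\mu_v$. With the remaining probability, leave $u_i$ undefined. Leave $u_j$ undefined too. This is a valid distribution by (6), and it defines a random pattern. By (8), for uniform $i$ the view $u_i$ is undefined with probability below $6\gamma$.

Draw independent uniform types $I,I'$. Put $i=I(1)$, $i'=I'(1)$ and $A=\{i,i'\}$. If $u_i$ and $u_{i'}$ are both defined, they are both adjacent to $v$, so they share a cell of $\Pi_{A\cup\{j\}}$. Apply Lemma 6.1(b) to the entries $I(2),\dots,I(d+1)$. The conditional probability that $\Pi_{I\cup I'}$ separates the two views is at most $\rho(u_i,A,j)+\rho(u_{i'},A,j)$.

Count the first term as zero when $u_i$ is undefined. Given $i$, the probability that $u_i=u$ and that the center lies in group $j$ is at most $\mu_u$, by (6). By Lemma 6.1(a), the expectation of the first term is therefore at most
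$$
\frac1{k^2}\sum_{i,i'}\ \sum_{u\text{ in group }i}\mu_u\sum_j\rho(u,\{i,i'\},j)\le\gamma .
$$
The second term is symmetric. The expected measure of the bad pairs is thus at most $12\gamma+2\gamma$. Fix a pattern for which it is at most $14\gamma$. By (B),
$$
\Pr_{e,e'}[(I_e,I_{e'})\text{ is bad}]\le15\gamma. \tag{9}
$$

**Step 5: Decode an assignment.** For each variable, choose a uniform constraint $e'$ containing it. If $e'$ was not deleted and $u_{I_{e'}(1)}$ is defined, copy the variable's value from that view. Otherwise choose any value.

Let $e$ be a constraint containing this variable. Suppose that neither $e$ nor $e'$ was deleted, and that $(I_e,I_{e'})$ is not bad. Every group in $I_e\cup I_{e'}$ contains the variable. Its value is therefore constant along a path through these groups from $u_{I_e(1)}$ to $u_{I_{e'}(1)}$. So the decoded value agrees with $u_{I_e(1)}$.

If this holds for both variables of $e$, then $e$ is satisfied, because $u_{I_e(1)}$ satisfies it. By (9) and Step 1, the expected fraction of violated constraints is at most
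$$
2(15\gamma+2\gamma)=34\gamma<\delta_0 .
$$
This contradicts the assumption that the instance is $\delta_0$-far, and proves (5). ∎
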